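# Quadratic Vote Budgets Make Federated Learning Truthful at the Optimal Byzantine Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) must cope with malicious parties, who want to damage the model, and with selfish parties, who want to bend it towards their own data. FedQV (Chu and Laoutaris, 2024) was proposed as an answer to both, with a convergence theorem and a truthfulness theorem. We strengthen both statements. Our mechanism, EnvQV, tolerates a fraction $m$ of arbitrary attackers and converges at rate $O(1/T)$ to an error floor. For $m\le 1/3$, this floor can be made arbitrarily close to the smallest that any algorithm can guarantee, constant included. Moreover, whatever data the attackers train on, no honest party gains more than $O(1/T)$ from any adaptive manipulation of its messages. A sealed-ballot version is exactly truthful and attains the optimal floor exactly. Finally, we show that this ex post truthfulness cannot be upgraded to dominant strategies, even with payments and randomisation.

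## 1 Introduction

In FL, a server combines messages from many parties into one model that all of them will use. The parties hold different data and prefer different models, so training is also a collective decision.

**The problem.** Chu and Laoutaris (2024) approach this decision through quadratic voting (QV). Their Theorem 4.1 states an $O(1/T)$ rate under attack, for strongly convex losses with bounded gradients. Their truthfulness theorem concerns the scalar score submitted in one round. It does not cover a party that alters its updates to lower its loss at the final model, so the convergence analysis has to assume that benign parties obey. We ask whether obedience can be made rational without giving the attackers more power.

**Our approach.** A vote is a vector $v$ whose quadratic cost $\|v\|^2$ may not exceed a budget $B$. Clipping gradients would enforce the budget, but a clipped gradient is generally not the gradient of any function, which leaves no objective to price. Instead, each party votes the gradient of the largest $\sqrt B$-Lipschitz function below its loss. For a suitable $B$, this envelope touches every honest loss at the elected model, whatever the attackers report. Taxes computed from the envelopes then give the right incentives for the true losses.

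**Our contributions.** We replace bounded gradients by the weaker condition

$$\|\nabla f_i(w)\|\le G+\beta\|\nabla F(w)\|\quad\text{for all } w \text{ and all honest } i, \tag{1}$$

where $f_i$ is a local loss, $F$ is the honest average and $\beta\ge1$. For $m<1/(1+\beta)$, put

$$\rho_*=\frac{mG}{1-(1+\beta)m}.$$

To our knowledge, EnvQV is the first mechanism proved to combine the optimal Byzantine error with incentives against arbitrary manipulation of updates.

**Our findings.**

- Under arbitrary attacks, the excess loss is at most $(1+\varepsilon)^2\rho_*^2/(2\mu)+O(1/T)$, where $\mu$ is the strong convexity of $F$. For $m\le1/3$, no algorithm can guarantee less than $\rho_*^2/(2\mu)$, even with obedient parties.
- In the same protocol, under data poisoning, an honest party gains at most $O(1/T)$ by deviating.
- With sealed ballots, both $\varepsilon$ and the gain can be zero.
- In dimension at least two, every dominant-strategy mechanism can be driven arbitrarily far from the optimum with probability about $m$.

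## 2 Related Work

### 2.1 Election Mechanisms in FL

QV is studied by Lalley and Weyl (2018), and its relation to the taxes of Clarke (1971) and Groves (1973) by Tideman and Plassmann (2017). Tanaka et al. (2017) attach such taxes to iterative algorithms and obtain asymptotic incentive compatibility. For stochastic gradient methods, Chakarov et al. (2024) and Chen and Wang (2026) design payments that discourage gradient manipulation and preserve convergence. These guarantees concern systems without Byzantine parties.

Without payments, Farhadkhani et al. (2021) study the strategyproofness of norm-coupled local and global models. El-Mhamdi et al. (2023) prove that the geometric median is asymptotically strategyproof up to a distribution-dependent factor. The idea that incentives should survive faulty players goes back to Eliaz (2002).

Our impossibility theorem is in the tradition of Gibbard (1977), who excludes payments, and Roberts (1979), who treats deterministic mechanisms with unrestricted valuations. Its proof uses symmetry of cross-derivatives, as in Laffont and Maskin (1980), to reach the equations of John (1938). Its last step resembles the marginalisation argument of McConway (1981).

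### 2.2 Byzantine-robust FL Aggregation

Karimireddy et al. (2022) and Allouah et al. (2023) determine the order of the error floor under mean-square heterogeneity. Shi et al. (2025), Gaucher et al. (2026) and Ruan et al. (2026) refine the rates. All of them take honest parties to be obedient.

The closest construction is RSA (Li et al., 2019). It introduced the norm penalty behind our envelopes, proved that the penalty is exact without attackers, and obtained an error quadratic in their number. Our observation is that the penalty can be kept exact *at the attacked outcome*, with no loss in the optimal constant, and that this yields truthfulness. Our warm start uses rank-based norm clipping (Gupta and Vaidya, 2019; Allouah et al., 2025).

## 3 Methodology

### 3.1 Federated Learning Setting

There are $N$ parties, of which at most $b=mN\ge1$ are malicious. The others form an unknown set $H$. The goal is to minimise $F=|H|^{-1}\sum_{i\in H}f_i$ over $\mathbb R^d$, and $w^*$ denotes the minimiser. An honest party that pays $p_i$ for the model $w$ has *cost* $f_i(w)+p_i$.

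Let $\mathcal F$ be the class of $L$-smooth, $\mu_0$-strongly convex functions whose minimiser has norm at most $R$. A profile in $\mathcal F^N$ and a set $H$ are *admissible* if $|H|\ge N-b$, $F$ is $\mu$-strongly convex, and (1) holds. Here $0<\mu_0\le\mu\le L$, and one may take $\mu_0=\mu$. Stochastic gradients have variance at most $V$. The server knows these constants.

Training lasts $T/E$ rounds. In each round the server selects $C\ge1$ parties in rotation, and each evaluates at most $E$ stochastic gradients. Attackers may collude and see all past and current messages. A missing message is read as zero.

### 3.2 EnvQV: Quadratic Voting with Envelopes

Fix $\varepsilon\in[0,1]$ and set

$$\delta=\frac{b}{N-b},\qquad \rho=(1+\varepsilon)\rho_*,\qquad \lambda=G+\beta\rho,\qquad B=\lambda^2 .$$

Then $\delta\beta<1$, $\rho_*=\delta G/(1-\delta\beta)$, and

$$\tau:=\rho-\delta\lambda=(1-\delta\beta)(\rho-\rho_*)=\varepsilon\delta G .$$

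The *envelope* of party $i$ is

$$f_i^\lambda(w)=\min_x\{f_i(x)+\lambda\|x-w\|\}.$$

Let $x_i(w)$ be the minimiser. The party's *vote* is $v_i(w)=\nabla f_i(x_i(w))$, and it satisfies $\|v_i(w)\|^2\le B$. Write $\Psi=\sum_jf_j^\lambda$ and $\Psi_{-i}=\Psi-f_i^\lambda$.

**Sealed ballots.** Each party reports a loss in $\mathcal F$. Invalid reports are replaced by a fixed member of $\mathcal F$. From the reports, the server elects a model and charges Clarke taxes:

$$\hat w\in\arg\min\Psi,\qquad p_i=\Psi_{-i}(\hat w)-\min\Psi_{-i}. \tag{2}$$

### 3.3 EnvQV with Stochastic Gradients

Now let $\varepsilon>0$. For an integer $n\ge2$, put

$$\Gamma=\frac{V+G^2+L^2R^2}{\mu},\quad \gamma=\frac{\tau\mu^2}{24\lambda L^2},\quad K=\Big\lceil\frac{\ln n}{\gamma}\Big\rceil,\quad n_k=\big\lceil n(1-\gamma)^{(K-k)/2}\big\rceil .$$

Parties use three routines, always with fresh samples.

- $\mathrm{Solve}_i(w,k)$ runs $k$ steps of projected stochastic subgradient descent on $x\mapsto f_i(x)+\lambda\|x-w\|$ over $\mathcal X=\{\|x\|\le R+\lambda/\mu_0\}$. Step $t$ has size $2/(\mu_0(t+1))$. It returns the average of the iterates with weights proportional to $t$.
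- $\mathrm{Vote}_i(w,k)$ averages $k$ stochastic gradients at $\mathrm{Solve}_i(w,k)$. The server projects every vote it receives onto $\{\|v\|^2\le B\}$.
- $\mathrm{Diff}_i(w,a)$ computes $x=\mathrm{Solve}_i(w,n)$ and $x'=\mathrm{Solve}_i(a,n)$. It averages $n$ stochastic gradients at independent uniform points of $[x',x]$ to get $g$, and returns $\langle g,x-x'\rangle+\lambda\|x-w\|-\lambda\|x'-a\|$.

**Algorithm 1 (EnvQV).**

1. **Warm start.** Set $y=0$. For $k=1,\dots,K$, each party sends the mean of $n_k$ stochastic gradients at $y$. The server clips all messages to the $(b+1)$-th largest of their norms, takes their mean $u$, and sets $y\leftarrow y-u/L$.
2. **Voting.** Let $\mathcal W$ be the ball of radius $3\lambda/\mu$ around $y$, and $w^0=y$. For $k=1,\dots,K$, set
$$w^k=\mathrm{Proj}_{\mathcal W}\Big(w^{k-1}-\frac1{NL}\sum_j\mathrm{Vote}_j(w^{k-1},n_k)\Big).$$
3. **Audit.** Output $\bar w=w^K$ if $\|\sum_j\mathrm{Vote}_j(w^K,n)\|\le(N-b)\tau/2$. Otherwise output $\bar w=y$.
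4. **Payments.** Charge party $i$ the amount $\sum_{j\ne i}\mathrm{Diff}_j(\bar w,a_i)$, truncated at $\pm(N\lambda\|\bar w-a_i\|+\Gamma)$.

The anchor $a_i$ is any bounded point that party $i$ cannot influence. The choice $a_i=0$ is allowed, although it may make payments negative. A minimiser of $\Psi_{-i}$ corresponds to the tax in (2).

Throughout, $c$ denotes quantities bounded by a polynomial in $N$, $E$, $L/\mu_0$, $\beta$, $1/\varepsilon$ and $1/(1-\delta\beta)$. They do not depend on $T$, $d$, $G$, $R$ or $V$. In particular, $\lambda\le c\tau$.

Since $\sum_kn_k\le K+2n/\gamma$, the algorithm needs at most $cn$ rounds. We use the largest $n$ that fits, so $n\ge T/c$. If none fits, then $T\le c$. In that case we output $0$ and charge nothing, and the bounds below are immediate.

## 4 Theoretical Analysis

We first bound the damage that attackers can cause, and then the profit that honest parties can make by deviating. All proofs are in Appendix A.

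### 4.1 Convergence

**Theorem 4.1.** *Under Assumptions A.1–A.4, let $m<1/(1+\beta)$ and $\varepsilon\in(0,1]$. For every behaviour of the attackers, Algorithm 1 satisfies*

$$\mathbb E F(\bar w)-F(w^*)\le\frac{(1+\varepsilon)^2}{2\mu}\Big(\frac{mG}{1-(1+\beta)m}\Big)^2+\frac{c\,\Gamma}{T}.$$

**Proposition 4.2.** *Let $m<1/(1+\beta)$ and $m\le1/3$. Suppose $L\ge\beta\mu$, $\mu_0\le\mu(1-\delta\beta)/(1-\delta)$ and $R\ge(G+\beta\rho_*)/(\beta\mu)$. Every algorithm, even one given all reported losses, has expected excess loss at least $\rho_*^2/(2\mu)$ on some admissible instance.*

**Remark 4.3.** For $\beta=1$, Theorem 4.1 covers every malicious minority. For $\beta\ge2$, the restriction $m\le1/3$ in Proposition 4.2 is automatic. If (1) holds with $G=0$, running the algorithm with $G^2=(V+L^2R^2)/T$ gives error $O(1/T)$ with no floor.

**Remark 4.4.** The bound stated for FedQV tends to zero under attack. On $\mathbb R^d$, however, strong convexity and bounded gradients exclude each other. On a bounded set, both hold for the quadratics that prove Proposition 4.2. A floor is therefore unavoidable when honest parties have different optima.

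### 4.2 Truthfulness

**Definition 4.5.** A mechanism that takes reported losses is *ex post truthful* if, at every admissible profile and set $H$, each $i\in H$ minimises its expected cost by reporting $f_i$, the other reports being fixed. The reports outside $H$ are arbitrary. The mechanism is *dominant-strategy truthful* if this holds for every party at every profile in $\mathcal F^N$.

**Theorem 4.6.** *Let $m<1/(1+\beta)$ and $\varepsilon\in[0,1]$. Mechanism (2) is ex post truthful, and at every admissible profile*

$$F(\hat w)-F(w^*)\le(1+\varepsilon)^2\rho_*^2/(2\mu).$$

*Payments are nonnegative, and no honest party prefers a model elected without it. If $(N-b)\tau\ge\lambda$, which holds for large $N$ at fixed $m$, $\beta$ and $\varepsilon>0$, honest payments are quadratic in the votes:*

$$\frac{\|v_i(\hat w)\|^2}{2L(N-1)}\le p_i\le\frac{\|v_i(\hat w)\|^2}{\mu_0(N-b-1)} .$$

**Theorem 4.7.** *In the setting of Theorem 4.1, fix $i\in H$. Suppose the other honest parties follow Algorithm 1, and the attackers follow it on arbitrary losses in $\mathcal F$, with oracles as in Assumption A.4. Then no strategy of party $i$, however adaptive or randomised, lowers its expected cost by more than $c\Gamma/T$ compared with following the algorithm.*

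The next result shows that the admissibility restriction is necessary. Mechanisms may be randomised and use any payments. We require only Borel measurability and finite expected costs.

**Theorem 4.8.** *Let $d\ge2$, $L>\mu$, $G>0$, $r>0$ and $p<1/\lceil1/m\rceil$. For all sufficiently large $R$, no dominant-strategy truthful mechanism has $\Pr(\|w-w^*\|>r)\le p$ at every admissible profile and set $H$, where $w$ is its output.*

**Remark 4.9.** The threshold is sharp when $1/m$ is an integer. Returning the minimiser of a random party's loss is dominant-strategy truthful, and it lands within $G/\mu_0$ of $w^*$ with probability at least $1-m$. Theorem 4.8 also shows that the best worst-case expected error under dominant strategies diverges as $R\to\infty$. The error in Theorem 4.6 does not depend on $R$.

## 5 Conclusion

A quadratic budget on envelope gradients makes honest participation rational, and for $m\le1/3$ it does so at no cost in the error floor.

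The results have limits. Condition (1) bounds each party, so it is stronger than a mean-square bound. We have not optimised $c$, and we do not claim that the floor is optimal for $m>1/3$. Unlike Theorem 4.1, Theorem 4.7 does not cover attackers who leave the protocol, for example to reward a party for lying.

## Appendix A. Proof of Theoretical Analysis

### A.1 Assumptions

**Assumption A.1.** Every honest loss belongs to $\mathcal F$.

**Assumption A.2.** $F$ is $\mu$-strongly convex.

**Assumption A.3.** Condition (1) holds with $G>0$ and $\beta\ge1$.

**Assumption A.4.** Given the past, each stochastic gradient is unbiased and has variance at most $V$.

We use two standard facts. First, $F(w)-F(w^*)\le\|\nabla F(w)\|^2/(2\mu)$. Second, a convex $L$-smooth function $h$ is cocoercive:

$$\|\nabla h(w)-\nabla h(w')\|^2\le L\langle\nabla h(w)-\nabla h(w'),w-w'\rangle .$$

### A.2 Proof of Theorem 4.1 and Proposition 4.2

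#### A.2.1 Lemmas

Write $F^\lambda=|H|^{-1}\sum_{i\in H}f_i^\lambda$.

**Lemma A.5.** *For $f_i\in\mathcal F$, the envelope is convex, coercive and $L$-smooth. Moreover $f_i^\lambda\le f_i$, $\nabla f_i^\lambda=v_i$, $\|v_i\|\le\lambda$ and $x_i(w)\in\mathcal X$. If $\|\nabla f_i(w)\|\le\lambda$, then $x_i(w)=w$.*

**Lemma A.6.** *If $\|\nabla F(w)\|\le\rho$ or $\|\nabla F^\lambda(w)\|\le\rho$, then $f_i^\lambda(w)=f_i(w)$ and $v_i(w)=\nabla f_i(w)$ for all $i\in H$. Consequently $F(w)-F(w^*)\le\rho^2/(2\mu)$.*

**Lemma A.7.** *For any $w$, let $x=\mathrm{Solve}_i(w,k)$ and $\Delta=f_i(x)+\lambda\|x-w\|-f_i^\lambda(w)$. Then*

$$0\le\Delta\le c\Gamma,\qquad\mathbb E\Delta\le c\Gamma/k,\qquad\mathbb E\|\mathrm{Vote}_i(w,k)-v_i(w)\|^2\le c\mu\Gamma/k .$$

**Lemma A.8.** *Let $Y=(F(y)-F(w^*)-\rho^2/(2\mu))_+$ after the warm start. Under any attack, $\mathbb EY\le c\Gamma/n$. Also,*

$$\|w-w^*\|^2\le c(\lambda^2/\mu^2+Y/\mu)\quad\text{for all }w\in\mathcal W. \tag{3}$$

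#### A.2.2 Proof of Lemmas

*Proof of Lemma A.5.* Taking $x=w$ gives $f_i^\lambda\le f_i$. Put $x=x_i(w)$ and $v=v_i(w)$. The necessary and sufficient optimality condition for $x$ is

$$\|v\|\le\lambda,\qquad\langle v,w-x\rangle=\lambda\|w-x\|. \tag{4}$$

This proves the last claim. It also places $x$ within $\lambda/\mu_0$ of the minimiser of $f_i$, so $x\in\mathcal X$, and coercivity follows. For all $z$ and $w'$,

$$f_i(z)+\lambda\|z-w'\|\ge f_i(x)+\langle v,z-x\rangle+\langle v,w'-z\rangle=f_i^\lambda(w)+\langle v,w'-w\rangle .$$

Choosing $z=x+w'-w$ and using smoothness gives

$$f_i^\lambda(w')\le f_i^\lambda(w)+\langle v,w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$

Together, these show that $f_i^\lambda$ is convex and $L$-smooth with gradient $v$. ∎

*Proof of Lemma A.6.* If $\|\nabla F(w)\|\le\rho$, then (1) gives $\|\nabla f_i(w)\|\le\lambda$, so $x_i(w)=w$ for all $i\in H$.

Now suppose that $g=\nabla F^\lambda(w)$ has norm at most $\rho$. By strong convexity, there is $w'$ with $\nabla F(w')=g$. By the first case, $x_i(w')=w'$ and $\nabla F^\lambda(w')=g$. Cocoercivity gives

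$$\sum_{i\in H}\|v_i(w)-v_i(w')\|^2\le L|H|\langle g-g,w-w'\rangle=0 .$$

Since $\nabla f_i$ is injective, $x_i(w)=w'$ for all $i\in H$. If $w\ne w'$, then (4) forces every honest vote to equal $\lambda(w-w')/\|w-w'\|$. This would give $\|g\|=\lambda>\rho$. Hence $w=w'$, and the first case applies. ∎

*Proof of Lemma A.7.* On $\mathcal X$, the stochastic subgradients have second moment at most

$$M^2=V+(L(2R+\lambda/\mu_0)+\lambda)^2\le c\mu\Gamma .$$

Thus $\Delta\le M\operatorname{diam}\mathcal X\le c\Gamma$. For a $\mu_0$-strongly convex objective with this second-moment bound, projected SGD with our steps and weights has expected suboptimality at most $2M^2/(\mu_0(k+1))$ (Bubeck, 2015, Theorem 6.2). This bounds $\mathbb E\Delta$.

Since $\|x-x_i(w)\|^2\le2\Delta/\mu_0$, the vote has mean squared error at most $V/k+2L^2\mathbb E\Delta/\mu_0$. The server's projection does not increase this error. ∎

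*Proof of Lemma A.8.* Consider iteration $k$, with messages $g_j$, clipping level $\theta$ and $g=\nabla F(y)$. Put

$$e=\max_{i\in H}\|g_i-\nabla f_i(y)\|,\qquad Q=\max_{i\in H}\|g_i\|\le G+\beta\|g\|+e .$$

Then $\mathbb Ee^2\le NV/n_k$. There are at most $b$ attackers, so $\theta\le Q$. At most $b$ honest messages are shortened, each by at most $Q-\theta$. The attackers contribute a vector of norm at most $b\theta$. The clipped sum is therefore within $bQ$ of $\sum_{i\in H}g_i$.

It follows that $u=\omega(g+z)$, where $\omega=|H|/N\in[1/2,1]$ and

$$\|z\|\le\delta Q+e\le\delta\beta\|g\|+(1-\delta\beta)\Big(\rho_*+\frac{2e}{1-\delta\beta}\Big).$$

Convexity of the square and Young's inequality give

$$\|z\|^2\le\delta\beta\|g\|^2+(1-\delta\beta)(\rho^2+ce^2).$$

By smoothness,

$$F(y-u/L)\le F(y)-\frac{\omega}{2L}(\|g\|^2-\|z\|^2)\le F(y)-\frac{\omega(1-\delta\beta)}{2L}(\|g\|^2-\rho^2-ce^2).$$

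We have $\|g\|^2\ge2\mu(F(y)-F(w^*))$. Also $\gamma\le(1-\delta\beta)\mu/(2L)$, because $\tau\le(1-\delta\beta)\lambda$. Hence the value $Y_k$ of $Y$ after iteration $k$ satisfies $Y_k\le(1-\gamma)Y_{k-1}+ce^2/L$.

Since $\|w^*\|\le R+G/\mu_0$, we have $Y_0\le c\Gamma$. Using $(1-\gamma)^K\le1/n$,

$$\mathbb EY\le\frac{c\Gamma}n+\frac{c\Gamma}n\sum_{k\le K}(1-\gamma)^{(K-k)/2}\le\frac{c\Gamma}n .$$

Finally, strong convexity gives

$$\|y-w^*\|^2\le\rho^2/\mu^2+2Y/\mu, \tag{5}$$

and (3) follows. ∎

#### A.2.3 Proof of Theorem 4.1

Let $\mathcal E$ be the event that the mean honest vote in the audit is more than $\tau/2$ away from $\nabla F^\lambda(w^K)$. By Lemma A.7 and Markov's inequality, $\Pr(\mathcal E)\le c\mu\Gamma/(n\tau^2)$.

If the audit passes and $\mathcal E$ does not occur, then

$$\|\nabla F^\lambda(w^K)\|\le\frac\tau2+\frac{(N-b)\tau/2+b\lambda}{|H|}\le\tau+\delta\lambda=\rho,$$

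so Lemma A.6 bounds the excess loss by $\rho^2/(2\mu)$. If the audit fails, then $\bar w=y$. On $\mathcal E$, we use (3) and smoothness. In every case,

$$F(\bar w)-F(w^*)\le\frac{\rho^2}{2\mu}+cY+\frac{c\lambda^2}{\mu}\mathbf 1_{\mathcal E}.$$

Take expectations, and use Lemma A.8, $\lambda\le c\tau$ and $n\ge T/c$. ∎

#### A.2.4 Proof of Proposition 4.2

We adapt the two-instance argument of Allouah et al. (2023). Fix a unit vector $e$ and put $h=\mu(1-\delta\beta)/(1-\delta)\le\mu$. Let $N-2b$ parties use $f_0(w)=\frac h2\|w\|^2$. Let two groups of $b$ parties use

$$f_\pm(w)=\frac{\beta\mu}2\Big\|w\mp\frac{G+\beta\rho_*}{\beta\mu}e\Big\|^2 .$$

Either group may be the malicious one. The honest average is then $F_\pm=\delta f_\pm+(1-\delta)f_0$, with $\nabla F_\pm(w)=\mu w\mp\rho_*e$. We have

$$\nabla f_\pm=\beta\nabla F_\pm\mp Ge,\qquad\nabla f_0=\frac h\mu\nabla F_\pm\pm\frac{\delta G}{1-\delta}e .$$

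Since $\delta\le1/2$, both instances are admissible. The output has the same law in both. At every point, the two excess losses sum to at least $\rho_*^2/\mu$. ∎

### A.3 Proof of Theorems 4.6 and 4.7

#### A.3.1 Lemmas

Fix an admissible profile, a minimiser $\hat w$ of $\Psi$, and $i\in H$. Put $J=f_i+\Psi_{-i}$.

**Lemma A.9.** *We have $\|\nabla F(\hat w)\|\le\delta\lambda$ and $J(\hat w)=\Psi(\hat w)=\min J$.*

**Lemma A.10.** *If all parties follow Algorithm 1 on this profile, then $\mathbb E\|\bar w-\hat w\|^2\le c\Gamma/(\mu n)$.*

**Lemma A.11.** *Suppose all parties other than $i$ follow Algorithm 1. Given the anchors and the history before Step 4, the expectation of $p_i$ is within $c\Gamma/n$ of $\Psi_{-i}(\bar w)-\Psi_{-i}(a_i)$.*

#### A.3.2 Proof of Lemmas

*Proof of Lemma A.9.* The votes at $\hat w$ sum to zero, so $\|\nabla F^\lambda(\hat w)\|\le b\lambda/|H|\le\delta\lambda\le\rho$. Lemma A.6 gives the first claim and $f_i^\lambda(\hat w)=f_i(\hat w)$. Therefore, for all $w$,

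$$J(w)\ge\Psi(w)\ge\Psi(\hat w)=J(\hat w).\qquad∎$$

*Proof of Lemma A.10.* The map $P(w)=w-\nabla\Psi(w)/(NL)$ is nonexpansive and fixes $\hat w$. If $\|w-\hat w\|\le\tau/L$, then $\|\nabla F(w)\|\le\delta\lambda+\tau=\rho$. The honest votes at both $w$ and $\hat w$ are then true gradients. Since the other envelopes are convex,

$$\langle\nabla\Psi(w),w-\hat w\rangle\ge\tfrac12N\mu\|w-\hat w\|^2 .$$

With cocoercivity, this gives $\|P(w)-\hat w\|\le(1-\mu/(4L))\|w-\hat w\|$. For a more distant $w$, apply nonexpansiveness between $w$ and the point of $[\hat w,w]$ at distance $\tau/L$ from $\hat w$. Thus, for every $w$,

$$\|P(w)-\hat w\|\le\|w-\hat w\|-\frac\mu{4L}\min\Big\{\|w-\hat w\|,\frac\tau L\Big\}.$$

The right side is at most $(1-\gamma)\|w-\hat w\|$ whenever $\|w-\hat w\|\le6\lambda/\mu$.

Condition on the warm start. If $Y\le\lambda^2/\mu$, then (5) and $\|\hat w-w^*\|\le\lambda/\mu$ give $\hat w\in\mathcal W$. In that case the contraction applies at every voting step. Lemma A.7 and Minkowski's inequality bound the root mean square of $\|w^K-\hat w\|$ by

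$$(1-\gamma)^K\frac{6\lambda}\mu+\sum_{k\le K}(1-\gamma)^{K-k}\sqrt{\frac{c\Gamma}{\mu n_k}}\le\sqrt{\frac{c\Gamma}{\mu n}} .$$

If $Y>\lambda^2/\mu$, then (3) gives $\|w^K-\hat w\|^2\le cY/\mu$. Combining the cases with Lemma A.8 yields $\mathbb E\|w^K-\hat w\|^2\le c\Gamma/(\mu n)$.

Since $\nabla\Psi(\hat w)=0$, smoothness and Lemma A.7 show that the audited sum has second moment at most $c\mu\Gamma/n$. The audit therefore fails with probability at most $c\mu\Gamma/(n\tau^2)$. On failure, $\|\bar w-\hat w\|^2\le c(\lambda^2/\mu^2+Y/\mu)$ by (3). Since $\lambda\le c\tau$, this contributes at most $c\Gamma/(\mu n)$. ∎

*Proof of Lemma A.11.* Given its two points $x,x'$, the routine $\mathrm{Diff}_j(\bar w,a_i)$ has mean

$$f_j^\lambda(\bar w)-f_j^\lambda(a_i)+\Delta-\Delta',$$

where $\Delta,\Delta'$ are as in Lemma A.7. Its conditional variance is at most $M^2(\operatorname{diam}\mathcal X)^2/n\le c\Gamma^2/n$. Lemma A.7 also gives $\mathbb E\Delta^2,\mathbb E\Delta'^2\le c\Gamma^2/n$.

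The untruncated charge is thus $\Psi_{-i}(\bar w)-\Psi_{-i}(a_i)+\eta$, with $|\mathbb E\eta|\le c\Gamma/n$ and $\mathbb E\eta^2\le c\Gamma^2/n$. Since $\Psi_{-i}$ is $N\lambda$-Lipschitz, truncation changes the charge by at most $(|\eta|-\Gamma)_+\le\eta^2/\Gamma$. ∎

#### A.3.3 Proof of Theorem 4.6

The loss bound follows from Lemma A.9 and $\delta\lambda\le\rho$. A report of party $i$ that leads to $w$ costs it $J(w)-\min\Psi_{-i}$. By Lemma A.9, the truthful outcome minimises this cost.

Let $w'$ minimise $\Psi_{-i}$. The truthful cost is at most $J(w')-\Psi_{-i}(w')=f_i(w')$, which proves the participation claim. Nonnegativity of payments is immediate from (2).

We have $\nabla\Psi_{-i}(\hat w)=-v_i(\hat w)$, so smoothness gives the lower bound on $p_i$. At $w'$,

$$\sum_{j\in H}v_j(w')=v_i(w')-\sum_{j\notin H}v_j(w').$$

If $(N-b)\tau\ge\lambda$, this gives $\|\nabla F^\lambda(w')\|\le(b+1)\lambda/(N-b)\le\rho$. Lemma A.6 then applies at both $\hat w$ and $w'$, so

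$$\mu_0(N-b-1)\|\hat w-w'\|^2\le\langle-v_i(\hat w),\hat w-w'\rangle .$$

By convexity, $p_i\le\|v_i(\hat w)\|\|\hat w-w'\|$, and the upper bound follows. ∎

#### A.3.4 Proof of Theorem 4.7

The quantity $A=\mathbb E\Psi_{-i}(a_i)$ does not depend on the strategy of party $i$. By Lemmas A.9 and A.11, every strategy has expected cost at least $J(\hat w)-A-c\Gamma/n$.

The function $J$ is $NL$-smooth and minimised at $\hat w$. By Lemmas A.10 and A.11, following the algorithm therefore costs at most

$$J(\hat w)+\frac{NL}2\mathbb E\|\bar w-\hat w\|^2-A+\frac{c\Gamma}n\le J(\hat w)-A+\frac{c\Gamma}n .$$

Subtract the two bounds and use $n\ge T/c$. ∎

### A.4 Proof of Theorem 4.8

#### A.4.1 Lemmas

Partition the parties into $q=\lceil1/m\rceil$ blocks $A_1,\dots,A_q$ of size at most $b$. Choose an integer $M$ with $M(1-qp)>1$, and $\alpha>0$ with $3q\alpha<\pi/M$. Identify $\mathbb R^2$ with the span of $e_1,e_2$ in $\mathbb R^d$. Put

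$$\eta_1=\frac{\alpha e_1}{r+1},\qquad\eta_k=\frac{\alpha e_2}{r+1}\quad(2\le k\le q),\qquad\xi_k=\eta_1+\dots+\eta_k .$$

Let $\Xi$ be the set of these vectors. Let $\mathcal T$ consist of the functions $\cos\langle l\xi,\cdot\rangle$ and $\sin\langle l\xi,\cdot\rangle$, for $\xi\in\Xi$ and integers $l\ge1$.

Set $\nu=(\mu+L)/2$. Choose $\sigma>0$ with $\sigma\le(L-\mu)/2$ and $(\nu+1)\sigma\le\min\{G/2,\nu\}$. Choose summable amplitudes $a_\varphi>0$ such that

$$\sum_{\varphi\in\mathcal T}a_\varphi\big(\sup\|\nabla\varphi\|+\sup\|\nabla^2\varphi\|\big)\le\sigma .$$

Party $i$ with *centre* $x\in\mathbb R^2$ receives the random loss

$$\frac\nu2\|w-x\|^2-\sum_{\varphi\in\mathcal T}t_{i\varphi}\varphi(w),$$

where the $t_{i\varphi}$ are independent and uniform on $[-a_\varphi,a_\varphi]$. This loss is $\mu$-strongly convex, and it belongs to $\mathcal F$ when $x\in\Omega=\{\|x\|<R-1\}$. If at least $N-b$ centres are within $\sigma$ of a point $\theta$, their gradients are within $(\nu+1)\sigma$ of $\nu(w-\theta)$. Those parties then form an admissible $H$ with $\|w^*-\theta\|\le1$.

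Fix a dominant-strategy truthful mechanism. For $X=(x_1,\dots,x_N)$, let $\partial_{ia}$ be the derivative in coordinate $a$ of $x_i$.

**Lemma A.12.** *For $\varphi\in\mathcal T$, let $h(X)=\mathbb E\varphi(w)$ when the centres are $X$. As distributions on $\Omega^N$, $\partial_{i1}\partial_{j2}h=\partial_{i2}\partial_{j1}h$ for all $i,j$.*

Now fix a smooth density supported in the unit disc. Let $\theta/(R/2)$ and $u_1/\sigma,\dots,u_N/\sigma$ be independent samples from it. For fixed $X$, run the mechanism with centres $\theta+x_i+u_i$, and define

$$Z(X,\xi)=\langle\xi,w-\theta\rangle\bmod2\pi .$$

Write $|Z|$ for the distance to $0$ on the circle, and $X\xi=(\langle x_i,\xi\rangle)_i$. Below, $o(1)$ refers to $R\to\infty$ with $X$ fixed, uniformly over mechanisms.

**Lemma A.13.** *If $\xi\in\Xi$, $X\xi=X'\xi$ and $s\ge0$, then*

$$\Pr(|Z(X,\xi)|>s+\alpha)\le\Pr(|Z(X',\xi)|>s)+o(1).$$

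#### A.4.2 Proof of Lemmas

*Proof of Lemma A.12.* The case $i=j$ is trivial, so let $i\ne j$. Fix all coefficients except $t=t_{i\varphi}$. Put $k_a(X,t)=\nu\mathbb Ew_a$ and $g(X,t)=\mathbb E\varphi(w)$, with expectations over the mechanism only.

Up to a term unaffected by its report, the negative cost of party $i$ is affine in its true parameters $(x_i,t)$, with slope $(k_1,k_2,g)$. Truthfulness makes $(k_1,k_2,g)$ a subgradient of the maximum of these affine functions. That maximum is finite and convex, so the integral of $(k_1,k_2,g)$ around any rectangle in $(x_i,t)$ vanishes. Likewise, $(k_1,k_2)$ is a subgradient of a convex function of $x_j$.

For small $s>0$, let $D_{ia}$ be the forward difference of step $s$ in $x_{ia}$. Let $S_{ia}$ integrate over shifts in $[0,s]$ of that coordinate. Put

$$\bar g=\int_{-a_\varphi}^{a_\varphi}g\,dt,\qquad\bar k_a=k_a(\cdot,a_\varphi)-k_a(\cdot,-a_\varphi).$$

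The rectangle identities read

$$D_{ia}\bar g=S_{ia}\bar k_a\quad(a=1,2),\qquad D_{j2}S_{j1}\bar k_1=D_{j1}S_{j2}\bar k_2 .$$

Consequently,

$$D_{i1}S_{i2}D_{j2}S_{j1}\bar g=S_{i1}S_{i2}D_{j2}S_{j1}\bar k_1=S_{i1}S_{i2}D_{j1}S_{j2}\bar k_2=D_{i2}S_{i1}D_{j1}S_{j2}\bar g .$$

To justify the use of Fubini's theorem, note that $k_a$ is integrated over a square in $x_i$ and a segment in $x_{ja}$. It is monotone along that segment. At each endpoint it is bounded on the square, being a subgradient coordinate of a finite convex function on $\Omega$. Hence it is bounded on the product.

Divide by $s^4$ and let $s\to0$. Since $\bar g$ is bounded, this gives the claimed distributional identity for $\bar g$. Averaging over the other coefficients gives it for $h$. ∎

*Proof of Lemma A.13.* Let $\zeta=l\xi$ with $l\ge1$. Let $h(X)=\mathbb Ee^{\mathrm i\langle\zeta,w\rangle}$ when the centres are $x_i+u_i$. Convolution with the law of the $u_i$ makes $h$ smooth. Its first derivatives are bounded independently of $R$ and of the mechanism, and it satisfies the identity of Lemma A.12.

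Write $X+\theta$ for the translation of every centre by $\theta$. Summing the identity over $j$ gives

$$\partial_{\theta_2}\big[(\partial_{i1}h)(X+\theta)\big]=\partial_{\theta_1}\big[(\partial_{i2}h)(X+\theta)\big].$$

Multiply by $e^{-\mathrm i\langle\zeta,\theta\rangle}$ and by the density of $\theta$, and integrate by parts. The derivatives of that density have $L^1$ norm $O(1/R)$. Therefore

$$\Phi(X):=\mathbb Ee^{\mathrm ilZ(X,\xi)}=\mathbb E_\theta\big[e^{-\mathrm i\langle\zeta,\theta\rangle}h(X+\theta)\big]$$

satisfies $|(\zeta_2\partial_{i1}-\zeta_1\partial_{i2})\Phi|=O(1/R)$ for every $i$.

Each $x_i-x_i'$ is a multiple of $(\zeta_2,-\zeta_1)$. Integrating along the segment from $X$ to $X'$ gives $\Phi(X)-\Phi(X')=o(1)$. Thus each Fourier coefficient of the two laws agrees up to $o(1)$. By trigonometric approximation, so does the expectation of each continuous function on the circle. Apply this to a continuous function lying between the indicators of $\{|z|>s+\alpha\}$ and $\{|z|>s\}$. ∎

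#### A.4.3 Proof of Theorem 4.8

Suppose the mechanism has the stated guarantee, and fix $t\in\mathbb R$.

First take $x_i'=t\eta_k/\|\eta_k\|^2$ on $A_k$ and $x_i'=0$ elsewhere. The parties outside $A_k$ are admissible, so $\|w-\theta\|\le r+1$ with probability at least $1-p$. On that event, $|Z(X',\eta_k)|\le\alpha$. By Lemma A.13,

$$X\eta_k=t\mathbf 1_{A_k}\ \Longrightarrow\ \Pr(|Z(X,\eta_k)|>2\alpha)\le p+o(1). \tag{6}$$

We now prove by induction that

$$X\xi_k=t\mathbf 1_{A_1\cup\dots\cup A_k}\ \Longrightarrow\ \Pr(|Z(X,\xi_k)|>3k\alpha)\le kp+o(1). \tag{7}$$

The case $k=1$ follows from (6). For $k\ge2$, the vectors $\xi_{k-1}$ and $\eta_k$ are linearly independent. Hence there is $X'$ with $X'\xi_{k-1}=t\mathbf 1_{A_1\cup\dots\cup A_{k-1}}$ and $X'\eta_k=t\mathbf 1_{A_k}$.

Since $Z(X',\xi_k)=Z(X',\xi_{k-1})+Z(X',\eta_k)$, a union bound gives

$$\Pr(|Z(X',\xi_k)|>(3k-1)\alpha)\le kp+o(1).$$

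As $X'\xi_k=X\xi_k$, Lemma A.13 proves (7).

Finally, take $k=q$ and let every $x_i$ equal $t\xi_q/\|\xi_q\|^2$. Translating $\theta$ by this fixed vector changes its law by $o(1)$ in total variation. So $Z(X,\xi_q)$ has the law of $Z(0,\xi_q)+t$ up to $o(1)$, and (7) gives

$$\Pr(|Z(0,\xi_q)+t|\le3q\alpha)\ge1-qp-o(1).$$

For $t=2\pi l/M$ with $l=0,\dots,M-1$, these events are disjoint. Hence $M(1-qp)\le1+o(1)$, which is false for large $R$. ∎
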